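# On the price of global adaptive estimation of analytic functions

Claude

*Autonomous unpublished manuscript*

Let a signal whose Fourier coefficients are bounded by $Me^{-\gamma j}$ be observed in Gaussian white noise of intensity $n^{-1/2}$. Efromovich (1998) showed that not knowing $\gamma$ destroys the sharp constant of the pointwise error, but not that of the integrated squared (global) error. We show that global adaptation also has a price when it is measured against the exact minimax risk. On any interval of values of $\gamma$, the maximal excess risk of every estimator is asymptotically at least $c/n$, with an absolute constant $c>0$. An excess $o(1/n)$ can be attained at all points of a set of values of $\gamma$ if and only if the set is countable. If the excess at $\gamma_0$ must be at most $e^{-\ell}/n$, where $\ell\to\infty$ and $\ell=o(\ln n)$, then the smallest maximal excess over an interval $[\gamma_1,\gamma_0]$ is asymptotic to $\kappa\ell/n$, with an explicit $\kappa\approx2.51$. Finally, one estimator has excess at most $C\ln^3(2+1/\gamma)/n$ for each $(\gamma,M)$ and all large $n$, and is also rate optimal on every Lipschitz class.

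*Keywords:* adaptation; analytic functions; bounded normal mean; mean integrated squared error; second-order efficiency

## 1. Introduction

It is well established that adaptation behaves differently under pointwise and global losses. Unknown Lipschitz smoothness costs a logarithmic factor at a point (Lepskii 1990; Brown and Low 1996), whereas the integrated error keeps its rate (Efromovich and Pinsker 1984). Efromovich (1998) found the same contrast for analytic functions at the level of constants. Both minimax risks are asymptotic to $\gamma^{-1}n^{-1}\ln n$, and only the global one can be attained without knowing $\gamma$.

His global result leaves a remainder $o(n^{-1}\ln n)$, which oracle inequalities for ordered linear smoothers reduce (Kneip 1994; Chernousova *et al.* 2013; Bellec and Yang 2020). The last of these, applied to projection estimators, gives $O((1+\gamma^{-1})/n)$. A comparison with linear shrinkage cannot remove the factor $\gamma^{-1}$, because for small $\gamma$ the linear and the exact minimax risks differ by the order $1/(\gamma n)$. We know of no earlier lower bound on this remainder.

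We ask how small the remainder can be made, and what it costs to make it smaller on selected classes. Its exact order is $1/n$, with a coefficient between an absolute constant and $C\ln^3(2+1/\gamma)$. We do not close this last gap. The remainder can be of smaller order on countably many classes and on no more. Favouring one class forces a loss on the larger ones, and we find the sharp constant of that loss. The closest earlier trade-offs concern the risk at a single parameter value: see Bickel (1983) for one normal mean and Cai and Low (2005) for rates of the integrated error.

Section 2 contains the notation and the estimator. The lower bounds and their converses are stated in Section 3, and Section 4 treats Lipschitz and analytic classes together. The Appendix contains the proofs.

## 2. Statistical framework and notation

We observe

$$dY_n(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad 0\le t\le1, \tag{2.1}$$

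with $W$ a standard Brownian motion. Let $\varphi_0,\varphi_1,\ldots$ be the trigonometric basis, so that $\varphi_i$ has frequency $j(i)=\lceil i/2\rceil$, and let $\theta_i$ be the Fourier coefficients of $f$. With $x_i=n^{1/2}\theta_i$, the model is equivalent to $y_i=x_i+\xi_i$, where the $\xi_i$ are independent standard normal. We identify an estimator $\hat f_n$ with the corresponding $\hat x$, so that $n\|\hat f_n-f\|^2=\|\hat x-x\|^2$.

Fix $M>0$. The analytic class of Efromovich (1998) is

$$A_\gamma=\{f:|\theta_i|\le Me^{-\gamma j(i)},\ i\ge0\}.$$

In terms of $x$ it is a box with half-widths $a_i(\gamma)=Mn^{1/2}e^{-\gamma j(i)}$. For $\alpha>0$, the class $Lip_\alpha$ consists of the 1-periodic functions whose derivative of order $r=\lceil\alpha\rceil-1$ satisfies a Hölder condition with exponent $\alpha-r$ and constant $L$.

Let $\rho(a)$ be the minimax squared error for estimating $x\in[-a,a]$ from one $N(x,1)$ observation. There is a symmetric least favourable prior $G_a$, and its Bayes rule $\delta_a$ is minimax. For $a\le1$ this prior sits on $\pm a$ and $\delta_a(y)=a\tanh(ay)$ (Casella and Strawderman 1981). Put $\delta_0=0$ and $\delta_\infty(y)=y$.

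The product of the priors $G_{a_i(\gamma)}$ is least favourable for $A_\gamma$ (Donoho *et al.* 1990). Hence the exact minimax global risk is $F_n(\gamma)/n$, where

$$F_n(\gamma)=\sum_i\rho(a_i(\gamma))=\gamma^{-1}\ln(M^2n)+O(1). \tag{2.2}$$

The expansion follows from (A.2) below and is locally uniform in $\gamma$. We study the normalized excess risk of an estimator,

$$D_n(\gamma)=n\sup_{f\in A_\gamma}\mathrm E_f\|\hat f_n-f\|^2-F_n(\gamma)\ge0 .$$

Global efficiency in the usual sense means that $D_n(\gamma)=o(\ln n)$.

Given half-widths $(a_i)$, the *rule truncated at level $K$* applies $\delta_\infty$ to $y_i$ if $a_i>K$, applies $\delta_0$ if $a_i<1/K$, and applies $\delta_{a_i}$ otherwise.

Consider finitely many rules $\mu^m$, each of which applies some $\delta_a$, $0\le a\le\infty$, to each coordinate and has finitely many non-zero coordinates. Their *aggregate* is $\sum_m\hat w_m\mu^m$, where the probability vector $\hat w$ minimizes

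$$Q(w)=\tfrac12\Big\|\sum_mw_m\mu^m\Big\|^2+\sum_mw_m\Big[\tfrac12\|\mu^m\|^2-2\langle y,\mu^m\rangle+2\operatorname{div}\mu^m\Big]. \tag{2.3}$$

This is the Q-aggregation of Dai *et al.* (2012) and Bellec (2018), applied here to nonlinear rules.

For $m=1,\ldots,n$ put $\gamma^{(m)}=\ln(n)/(2m)$ and $\lambda_m=2+1/\gamma^{(m)}$. Take the rule with half-widths $\exp\{\gamma^{(m)}(m-j(i))\}$, truncated at level $(2\lambda_m)^{1/2}$. The aggregate of these $n$ rules is denoted by $f_n^*$. It uses none of $\gamma,M,\alpha,L$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants.

## 3. Global adaptation for analytic functions

In this section the estimators are allowed to depend on $M$.

**Theorem 3.1.** *There is an absolute constant $c_*>0$ such that, for every $M$ and every sequence of estimators,*

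$$\liminf_{n\to\infty}\ \sup_{\gamma_1\le\gamma\le\gamma_0}D_n(\gamma)\ge c_*\qquad\text{whenever }0<\gamma_1<\gamma_0, \tag{3.1}$$

$$\limsup_{n\to\infty}D_n(\gamma)\ge c_*\qquad\text{for all but countably many }\gamma>0. \tag{3.2}$$

*Conversely, for every countable $\Gamma\subset(0,\infty)$ there are estimators with $D_n(\gamma)\to0$ for each $\gamma\in\Gamma$.*

By the converse, no comparison of two fixed classes can reveal this price, although such a comparison suffices for the pointwise error. Our proof uses values of $\gamma$ at a distance of order $1/\ln n$.

We next find the cost of favouring one class. Let $\beta$ be the positive root of $1-2\beta=e^{-4\beta}$, so that $\mathrm E\exp\{\beta(\xi_0^2-2)\}=1$, and put $\kappa=1/\beta\approx2.51$.

**Theorem 3.2.** *Let $0<\gamma_1<\gamma_0$, $\ell_n\to\infty$ and $\ell_n=o(\ln n)$. Then*

$$\inf\ \sup_{\gamma_1\le\gamma\le\gamma_0}D_n(\gamma)=\kappa\ell_n[1+o(1)], \tag{3.3}$$

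*where the infimum is over all estimators with $D_n(\gamma_0)\le e^{-\ell_n}$.*

The corresponding constant for one normal mean is 2 (Bickel 1983). Here the hardest alternative is spread over a number of coefficients proportional to $\ell_n$. The same proof gives a global counterpart of Theorem 3.1 of Efromovich (1998).

**Corollary 3.1.** *If $D_n(\gamma_0)\le n^{-b}$ for some $b>0$ and infinitely many $n$, then the estimator is not globally efficient on $A_\gamma$ for some fixed $\gamma<\gamma_0$.*

## 4. Union of Lipschitz and analytic classes

The order $1/n$ given by Theorem 3.1 is attained even if the signal is not known to be analytic.

**Theorem 4.1.** *There is an absolute constant $C$ such that $f_n^*$ satisfies*

$$D_n(\gamma)\le C\ln^3(2+1/\gamma) \tag{4.1}$$

*for all $\gamma,M>0$ and $n\ge n_0(\gamma,M)$, where $n_0$ is bounded on compact sets. For all $\alpha,L>0$ and all large $n$ it also satisfies*

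$$\sup_{f\in Lip_\alpha}\mathrm E_f\|f_n^*-f\|^2\le C(\alpha,L)\,n^{-2\alpha/(2\alpha+1)}. \tag{4.2}$$

## Appendix

Let $X$ have law $G$ and let $\xi$ be an independent standard normal variable. Write $p_G$ for the density of $X+\xi$, and put $s_G=p_G'/p_G$ and $I(G)=\int s_G^2p_G$. The Bayes rule is $y+s_G(y)$ and the Bayes risk is $B(G)=1-I(G)$ (Brown 1971). We write $p_a,s_a$ when $G=G_a$. Since $\delta_a$ is minimax, every $G$ on $[-a,a]$ satisfies

$$\int(s_G-s_a)^2p_G\le\rho(a)-B(G). \tag{A.1}$$

For $0\le t\le1$ we also have

$$\rho(a)\le a^2,\qquad 0\le 1-\rho(a)\le\pi^2a^{-2},\qquad0\le\rho(ae^t)-\rho(a)\le Ct\min(a^2,a^{-2}). \tag{A.2}$$

The second bound holds because the density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$ has Fisher information $\pi^2a^{-2}$, and added noise reduces Fisher information. Rescaling and adding noise give $\rho(ae^t)\le e^{2t}\rho(a)$ and $I(G_a)\le e^{2t}I(G_{ae^t})$, which imply the third.

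The cosine prior is the large-$a$ approximation to $G_a$ found by Levit (1980) and Bickel (1981). We need a comparison that holds up to the end-points.

**Lemma A.1.** *For $a\ge1$,*

$$p_a(y)\asymp a^{-3}(a+2-|y|)^2\quad(|y|\le a+1),\qquad G_a(|X|>a-1)\le Ca^{-3}. \tag{A.3}$$

*For all $a>0$, all real $y$ and all integers $r\ge1$,*

$$|\delta_a(y)-y|\le(|y|-a)_++C,\qquad|\delta_a^{(r)}(y)|\le C^rr!. \tag{A.4}$$

*Proof.* Put $b=a+1$ and $\psi=p_a^{1/2}$. For $y\ge b$ we have $s_a(y)\le a-y\le-1$, that is, $\psi'\le-\psi/2$. Thus $\int_b^\infty\psi'^2$ is at least $\psi(b)^2/4$ and at least $\frac14\int_b^\infty\psi^2$, and so it is at least their average.

Let $\omega=\pi/(2a+18)$ and $u(y)=\omega\tan(\omega y)$. Then $u'-u^2=\omega^2\le1/8$ and $u(b)=\omega\cot(8\omega)\le1/8$. Expanding $\int_{-b}^b(\psi'+u\psi)^2\ge0$ gives

$$\int_{-b}^b\psi'^2\ge\omega^2\int_{-b}^b\psi^2-\psi(b)^2/4 .$$

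Adding the two tails, we obtain $I(G_a)=4\int\psi'^2\ge\pi^2(a+9)^{-2}$.

Let $G$ be the cosine prior. By (A.1), $\int(s_G-s_a)^2p_G\le Ca^{-3}$. The density of $G$ is $\asymp a^{-3}(a-|x|)_+^2$, so $p_G(y)\asymp a^{-3}(a+2-|y|)^2$ on $[-b,b]$, and $\int_{-b}^b1/p_G\le Ca^3$. By the Cauchy–Schwarz inequality, the oscillation of $\ln(p_a/p_G)$ on $[-b,b]$ is at most $C$. Both densities give this interval a mass between $1/2$ and $1$, so $p_a\asymp p_G$ there. Also $G_a(|X|>a-1)\le Cp_a(a)$. This proves (A.3).

Let $\bar y$ be the point of $[-a,a]$ nearest to $y$. We claim that $\mathrm E\{e^{|X-\bar y|}\mid y\}\le C$ under $G_a$. This is trivial for $a\le1$. For $a\ge1$ and $|y|\le a$ it follows from (A.3) and

$$\mathrm E\{e^{\pm(X-y)}\mid y\}=e^{1/2}p_a(y\pm1)/p_a(y).$$

It extends to $|y|>a$ because the posterior is stochastically increasing in $y$.

The claim gives the first part of (A.4). It also shows that the posterior moment generating function of $X-\bar y$ stays within $1/2$ of $1$ on a complex disc of absolute radius. Since $\delta_a^{(r)}(y)$ is the posterior cumulant of order $r+1$, Cauchy's estimate gives the second part. □

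The next lemma enlarges the support of $G_a$ by moving only the mass near its end-points. Put $\varrho(a)=\min(a^2,a^{-1/4})$ and

$$e_t(a)=\rho(ae^t)+\rho(ae^{-t})-2\rho(a)+C_0t^2\varrho(a),$$

where $C_0$ is a sufficiently large absolute constant. Let $d_H^2(p,q)=\int(p^{1/2}-q^{1/2})^2$.

**Lemma A.2.** *Let $0<t\le1/2$ and $at\le1/2$. There is a prior $G=G_a^t$ on $[-ae^t,ae^t]$ with*

$$0\le\rho(ae^t)-B(G)\le e_t(a),\qquad d_H^2(p_G,p_a)\le Ct^2\varrho(a). \tag{A.5}$$

*If also $a\le K$, then $d_H^2(p_{ae^t},p_a)\le C(K)[e_t(a)+t^2\varrho(a)]$.*

*Proof.* Let $X\sim G_a$, $V=X\,1\{|X|>a-1\}$ and $h=e^t-1\le2t$. Take for $G$ the law of $X+hV$. By (A.3), $\|V^2\|_{4/3}\le C\varrho(a)$. The Kullback–Leibler divergence between $p_G$ and $p_a$ is at most $h^2\mathrm EV^2/2$, which gives the second part of (A.5).

Let $p$, $s$ and $I$ be the density, score and Fisher information of $Y=X+vV+\xi$, and let dots denote derivatives in $v$. With $H_r$ the Hermite polynomials,

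$$\frac{\partial_v^k\partial_y^lp}{p}=(-1)^l\,\mathrm E\{V^kH_{k+l}(\xi)\mid Y\},\qquad\ddot I=2\int\frac{(\dot p'-s\dot p)^2}{p}+\int(2s\ddot p'-s^2\ddot p).$$

In particular, each moment of $s(Y)$ is bounded by an absolute constant. The Jensen and Hölder inequalities now give $|\ddot I|\le C\|V^2\|_{4/3}$. So the Bayes risks of the laws of $X+hV$ and $X-hV$ add up to at least $2\rho(a)-C_0t^2\varrho(a)$. Since $h\le1$ and $ah\le1$, we have $|X-hV|\le a(1-h)\le ae^{-t}$. The second of these risks is therefore at most $\rho(ae^{-t})$, and (A.5) follows.

The convolution of the standard normal law with a law on $[-R,R]$ satisfies the Poincaré inequality with constant $e^{4R^2}$ (Bardet *et al.* 2018). Apply it under $p_{ae^t}$ to the function $(p_G/p_{ae^t})^{1/2}$. Together with (A.1) this gives $d_H^2(p_G,p_{ae^t})\le C(K)e_t(a)$, and the triangle inequality finishes the proof. □

**Lemma A.3.** *There is an absolute $c_*>0$ such that each $\gamma>0$ admits numbers $b,t>0$ with the following property. Suppose that, along a sequence of $n\to\infty$, the numbers $\gamma_n>\gamma_n'$ both tend to $\gamma$, and integers $J_n$ satisfy*

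$$Mn^{1/2}e^{-\gamma_nJ_n}\to b,\qquad(\gamma_n-\gamma_n')J_n\to t .$$

*Then any estimators satisfy $\liminf\max\{D_n(\gamma_n),D_n(\gamma_n')\}\ge2c_*$ along this sequence.*

*Proof.* We shall choose a large absolute $K\ge1$ and then a small absolute $\eta<(8K)^{-2}$. Put

$$\lambda=2+1/\gamma,\qquad t=(\eta/\lambda)^{1/2},\qquad K'=(K/t)^{1/2}.$$

Then $K<K'$ and $K't<1/2$, so $e_t\ge0$ on $(0,K']$.

The second difference in $e_t(a)$ equals $g(a)-g(ae^{-t})$, where $g(a)=\rho(ae^t)-\rho(a)\ge0$. It telescopes when integrated against $da/a$, and (A.2) gives

$$\int_0^Ke_t(a)\frac{da}a\le Ct^2,\qquad\int_K^{K'}e_t(a)\frac{da}a\le Ct^2K^{-1/4}.$$

Let $\ln b$ be uniform on $[-\ln4,-\ln2]$ and put $b_j=be^{\gamma j}$, $j\in\mathbb Z$. For any function $u\ge0$, the mean of $\sum_ju(b_j)$ is at most $C\lambda\int u(a)\,da/a$. By Markov's inequality we can fix $b\in[1/4,1/2]$ such that no $b_j$ equals $t/K$, $K$ or $K'$, and

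$$\sum_{b_j\le K}e_t(b_j)\le C\eta,\qquad\sum_{K<b_j\le K'}e_t(b_j)\le C\eta K^{-1/4}. \tag{A.6}$$

Write $a_i=a_i(\gamma_n)$ and $a_i(\gamma_n')=a_ie^{t_i}$. At frequency $J_n-j$, with $j$ fixed, $a_i\to b_j$ and $t_i\to t$. Let $\Pi_0$ be the product of the $G_{a_i}$. Let $\Pi_1$ be the product prior on $A_{\gamma_n'}$ whose $i$th factor is

- $G_{a_ie^{t_i}}$ if $t/K<a_i\le K$;
- $G_{a_i}^{t_i}$ if $K<a_i\le K'$;
- $G_{a_i}$ otherwise.

The first two groups contain a number of coordinates that is bounded in $n$, and $e_t(a)$ is continuous in $(t,a)$.

Let $\Delta$ be $F_n(\gamma_n')$ minus the Bayes risk of $\Pi_1$. By (A.2), the coordinates with $a_i\le t/K$ contribute at most $C\lambda t^2K^{-2}+o(1)$ to $\Delta$. Those with $a_i>K'$ contribute at most $C\lambda tK'^{-2}+o(1)=C\eta/K+o(1)$. Hence (A.5) and (A.6) give

$$\Delta\le C\eta K^{-1/4}+o(1).$$

Let $P_0,P_1$ be the marginal laws of $y$. Lemma A.2, (A.6) and the bound $\sum_j\varrho(b_j)\le C\lambda$ give $d_H^2(P_0,P_1)\le C(K)\eta+o(1)$. We take $\eta$ so small that their total variation distance is eventually at most $0.1$.

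Let $\hat x^0,\hat x^1$ be the two posterior means. The integrated risk of an estimator is the Bayes risk plus its mean squared distance from the posterior mean. Therefore

$$D_n(\gamma_n)+D_n(\gamma_n')\ge\tfrac12\int\|\hat x^0-\hat x^1\|^2\,d(P_0\wedge P_1)-\Delta .$$

At least $c\lambda$ of the $b_j$ lie in $[1/8,1/2]$. On the corresponding coordinates both posterior means have the form $a\tanh(ay)$, and they differ by at least $ct$ when $|y_i|\ge1$. This event has $(P_0\wedge P_1)$-measure at least $0.3-0.1$. The right-hand side is thus at least $\eta(c-CK^{-1/4})-o(1)$. It remains to take $K$ large. □

We turn to the aggregate $\hat\mu$ defined by (2.3). Fix one of the rules, $\mu^k$. Let $N_m$ count the coordinates in which $\mu^m$ and $\mu^k$ differ. Let $N_m^*$ count those in which one of them uses $\delta_0$ and the other uses $\delta_a$ with $2\le a\le\infty$.

**Lemma A.4.** *There are absolute $c_0,c_1>0$ with the following property. For every square-summable $x$ there are random variables $U_m$, with $U_k=0$, such that*

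$$\|\hat\mu-x\|^2\le\|\mu^k-x\|^2+\max_mU_m,\qquad\mathrm Ee^{\tau U_m}\le\exp\{\tau(e^{-r}N_m-c_1N_m^*)\}$$

*for every integer $r\ge2$ and $\tau=c_0r^{-2}$.*

The first inequality is the usual Q-aggregation argument (Bellec 2018). For the second we bound a derivative by the function itself at a logarithmic cost, a device used for normal mixtures by Jiang and Zhang (2009).

*Proof.* Since $Q$ is quadratic and $\hat w$ minimizes it on the simplex, its value at the $k$th vertex is at least $Q(\hat w)+\frac12\|\mu^k-\hat\mu\|^2$. Substituting $y=x+\xi$ and rearranging gives $\|\hat\mu-x\|^2-\|\mu^k-x\|^2\le\sum_m\hat w_mU_m$, where

$$U_m=2\langle\xi,\mu^m-\mu^k\rangle-2\operatorname{div}(\mu^m-\mu^k)-\tfrac12\|\mu^m-\mu^k\|^2 .$$

This is a sum of $N_m$ independent terms $U=2\xi g-2g'-g^2/2$. In each term $x$ and $\xi$ are scalars, and $g=\delta_a-\delta_{a'}$ is evaluated at $x+\xi$.

By (A.4), $|g'|\le C$, so $U\le C(1+\xi^2)-g(x)^2/8$. If $|g(x)|$ exceeds a large absolute constant, then $\mathrm Ee^{\tau U}\le e^{-\tau}$ for small $c_0$, which suffices.

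Otherwise $|g|\le C(1+|\xi|)$ and $|U|\le C(1+\xi^2)$. Stein's identity gives $\mathrm EU=-\mathrm Eg^2/2$. Use $e^z\le1+z+z^2e^{|z|}$ and split according to whether $\xi^2\le4r$. This gives

$$\mathrm Ee^{\tau U}\le1-\tfrac\tau2\mathrm Eg^2+C\tau^2(r\mathrm Eg^2+\mathrm Eg'^2+e^{-r}).$$

Let $g_l$ be the coefficients of $g(x+\cdot)$ in the orthonormal Hermite basis. Then $\mathrm Eg'^2=\sum_llg_l^2$, and (A.4) gives

$$\sum_ll(l-1)\cdots(l-r+1)g_l^2=\mathrm E(g^{(r)})^2\le(Cr)^{2r}.$$

For $R\ge2r$ it follows that $\mathrm Eg'^2\le R\,\mathrm Eg^2+(Cr)^{2r}(2/R)^{r-1}$. If $R$ is a large multiple of $r^2$, the last term is at most $e^{-r}$. Thus, for small $c_0$,

$$\ln\mathrm Ee^{\tau U}\le\tau(e^{-r}-\mathrm Eg^2/4).$$

Finally let $g=\pm\delta_a$ with $a\ge2$. The rule $\delta_a$ is odd and increasing, and its risk at the point 2 is at most 1. Hence

$$\mathrm Eg^2\ge\mathrm E\delta_a(\xi)^2\ge e^{-4}[\mathrm E\delta_a(2+\xi)]^2\ge e^{-4},$$

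and we may take $c_1=e^{-4}/4$. □

**Proof of Theorem 3.1.** For (3.1), take $\gamma\in(\gamma_1,\gamma_0)$ and apply Lemma A.3 with

$$J_n=\lfloor\gamma^{-1}\ln(Mn^{1/2}/b)\rfloor,\qquad\gamma_n=J_n^{-1}\ln(Mn^{1/2}/b),\qquad\gamma_n'=\gamma_n-t/J_n .$$

For (3.2), let $\Gamma_N=\{\gamma:D_n(\gamma)<c_*\text{ for all }n\ge N\}$. Suppose that $\Gamma_N$ accumulates at some $\gamma\in(0,\infty)$, and take pairs $u_r>u_r'$ in $\Gamma_N$ tending to $\gamma$. The choices

$$J=\lfloor t/(u_r-u_r')\rfloor,\qquad n=\lceil(b/M)^2e^{2u_rJ}\rceil$$

contradict Lemma A.3 as $r\to\infty$. So each $\Gamma_N$ is countable, and their union contains every exception to (3.2).

For the converse, first let $\Gamma$ be finite. Aggregate the rules for the boxes $A_\gamma$, $\gamma\in\Gamma$, truncated at level $\ln n$. By (A.2), each has maximal risk $F_n(\gamma)+o(1)$ on its own box. For distinct $\gamma,\gamma'$, both counts in Lemma A.4 equal $|1/\gamma-1/\gamma'|\ln n+O(\ln\ln n)$. Fix $r$ with $e^{-r}<c_1/2$. Then

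$$\mathrm E\max_mU_m\le\tau^{-1}\sum_{m\ne k}\mathrm Ee^{\tau U_m}\to0$$

uniformly in $x$. For countable $\Gamma$, let the finite subset grow sufficiently slowly with $n$. □

**Proof of the lower bound in Theorem 3.2 and of Corollary 3.1.** Write $\ell=\ell_n$, fix $\eta\in(0,1)$, and put

$$v=(1-2\beta)^{-1}>2,\qquad m=\lfloor(1-\eta)\kappa\ell/(v-2)\rfloor .$$

Let $\mathcal I$ consist of the first $m$ indices with $a_i(\gamma_0)\le1/\ell$. Define $\gamma_n<\gamma_0$ by requiring $a_i(\gamma_n)=\ell$ at the last index of $\mathcal I$. Then $\gamma_n\to\gamma_0$ and, by (2.2),

$$F_n(\gamma_n)=F_n(\gamma_0)+m+O(\ln\ell).$$

Let $P_0$ be the marginal law under the least favourable prior for $A_{\gamma_0}$. The mean squared distance of $\hat x$ from the posterior mean is at most $e^{-\ell}$. The restriction of that posterior mean to $\mathcal I$ has norm at most 1. Hence $P_0(\|\hat x_{\mathcal I}\|>2)\le e^{-\ell}$.

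Replace the factors in $\mathcal I$ by $N(0,v-1)$, and call the new marginal law $P_1$. By symmetry of $G_a$, the density $p_a$ is at least $e^{-a^2/2}$ times the standard normal density. Therefore

$$\frac{dP_1}{dP_0}\le\exp\Big\{1+\beta\sum_{i\in\mathcal I}(y_i^2-2)\Big\}.$$

By the law of large numbers this is at most $e^{(1-\eta/2)\ell}$ with $P_1$-probability tending to 1. Hence $P_1(\|\hat x_{\mathcal I}\|>2)\to0$.

Now condition the prior on the event that $|x_i|\le\ell$ for all $i\in\mathcal I$, whose probability tends to 1. The result is a product prior on $A_{\gamma_n}$. With probability tending to 1, the loss on $\mathcal I$ is at least $(\|x_{\mathcal I}\|-2)^2=(v-1+o(1))m$. The other coordinates have Bayes risk at least $F_n(\gamma_0)-1$. Thus

$$D_n(\gamma_n)\ge(v-2+o(1))m=(1-\eta+o(1))\kappa\ell,$$

and the lower bound follows on letting $\eta\to0$.

For the corollary take $\ell=b\ln n$ and $\eta=1/2$. Then $m\sim b'\ln n$ for some $b'>0$, and $\gamma_n\to\gamma_*$, where $1/\gamma_*=1/\gamma_0+b'$. For any fixed $\gamma<\gamma_*$, the same prior bounds the normalized risk on $A_\gamma$ from below by $[1/\gamma_0+(v-1)b'+o(1)]\ln n$ along the subsequence. The constant exceeds $1/\gamma$ when $\gamma$ is close to $\gamma_*$. □

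**Proof of the upper bound in Theorem 3.2.** We use a nearly minimax rule for $A_{\gamma_0}$ unless a test rejects that class. The test must reject when many large coordinates fall outside their intervals, and this also happens near the vertices of $A_{\gamma_0}$. We therefore first create a margin of risk at such points.

Fix $\eta\in(0,1/9)$ and write $\sigma=\eta^{1/2}$, $\ell=\ell_n$ and $a_i=a_i(\gamma_0)$. In this proof $c,C$ may depend on $\gamma_0,\gamma_1,M$, and the $O$ and $o$ terms may also depend on $\eta$. The symbol $\zeta$ denotes any non-negative variable with $\mathrm E\zeta=O(\ell^{1/2})$, uniformly over the signals considered. It suffices to obtain the bound $(\kappa+C\sigma)\ell$ for large $n$.

Let $\mu$ be the rule for $(a_i)$ truncated at level $e^\ell$. Its risk on $A_{\gamma_0}$ is at most $F_n(\gamma_0)+Ce^{-2\ell}$. Define

$$S=\{i:\ell\le a_i\le e^\ell\},\qquad i_0=\max S,\qquad d_i=(|y_i|-a_i)_+,\qquad\nu=\lceil\eta\ell\rceil,$$

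$$\mathcal N=\#\{i\in S:d_i>0\},\qquad T_m=\sum_{i\in S}d_i^2+\sum_{i_0<i\le i_0+m}d_i^2 .$$

Note that $|S|\le C\ell$ and $\sum_S1/a_i\le C/\ell$.

*Step 1: the rule used on acceptance.* For large $a$, put $b=a+1$ and $z=a+2-y$. Define an even function $q=q_a$ by $q(0)=0$ and

$$q'(y)=\frac{yz}{b(1+z)a^3p_a(y)}\quad(0\le y\le b),\qquad q'(y)=q'(b)\quad(y>b).$$

By (A.3), $q'\asymp(y/b)z^{-2}$ and $q\le C(y/b)/z$ on $[0,b]$. Also $q\ge c$ for $|y|\ge a$.

Let $\mathcal Lq=q''+s_aq'=(p_aq')'/p_a$. On $[0,b]$ we get

$$\mathcal Lq\le C/a-c(y/b)z^{-4}\le C/a-cq^4 .$$

For $y>b$ we get $\mathcal Lq=s_aq'(b)\le-c(y-a)\le-cq$.

Put $h=1+Kq$, where $K=K(\eta)\ge1$ is so large that $\ln h\ge2/\eta$ for $|y|\ge a$. Then

$$\mathcal Lh/h\le CK/a-c\min(q,1)^4. \tag{A.7}$$

Moreover $|h'/h|\le C$ for large $a$. Indeed, $Kq'\le CKa^{-2}$ on $[0,b/2]$, while $q(y)\ge\int_{y-1}^yq'\ge cq'(y)$ for $y\ge b/2$.

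For $i\in S$ let $h_i$ be this function with $a=a_i$, evaluated at $y_i$. Put $\chi=1+e^{-2\ell}\prod_Sh_i$ and $w=1-1/\chi$. Let $\mu^+$ be obtained from $\mu$ by adding $2h_i'/h_i$ to each coordinate in $S$. Set

$$\mu^*=\mu+2\nabla\ln\chi=(1-w)\mu+w\mu^+ .$$

By the risk formula of Stein (1981), the risk of $\mu^*$ minus that of $\mu$ equals $4\mathrm E\{w\sum_S\mathcal Lh_i/h_i\}$. The corresponding difference for $\mu^+$ in coordinate $i$ is $4\mathrm E\{\mathcal Lh_i/h_i\}$.

If $\sum_S\mathcal Lh_i/h_i>0$, then by (A.7) this sum and all the $q_{a_i}(y_i)$ are $o(1)$, so $w\le e^{-3\ell/2}$. If $\mathcal N\ge\nu$, then $w\ge1/2$ and the sum is at most $-c\nu$. Consequently, on $A_{\gamma_0}$,

$$\mathrm E\|\mu^*-x\|^2\le F_n(\gamma_0)+o(e^{-\ell})-c\nu P(\mathcal N\ge\nu). \tag{A.8}$$

*Step 2: the rule used on rejection.* Put $\omega_i(y)=\tanh(y-a_i)+\tanh(y+a_i)$. Let $\tilde\mu_i=y_i$ if $a_i>e^\ell$, and let $\tilde\mu_i=y_i-\ell^{-1/4}\omega_i(y_i)$ for $i\in S$. On the coordinates $i>i_0$, let $\tilde\mu$ be the aggregate of the projections that keep the first $m$ of them, $0\le m\le n$.

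For a signal in $A_\gamma$, $\gamma\in[\gamma_1,\gamma_0]$, let $i_0+k$ be the last index with $a_i(\gamma)\ge1$. For any rule $\hat x$ define

$$Z(\hat x)=\|\hat x-x\|^2-\sum_{i\le i_0+k}\xi_i^2 .$$

The subtracted sum has mean $F_n(\gamma)+O(1)$. For projections $N_m=N_m^*=|m-k|$, so the variable $\max_mU_m$ of Lemma A.4 has a bounded exponential moment. Stein's identity and a variance bound on $S$ then give

$$Z(\tilde\mu)\le-2\ell^{-1/4}\sum_{i\in S}\mathrm E\omega_i'(y_i)+\zeta\le\zeta. \tag{A.9}$$

*Step 3: the test.* Put $\ell'=(1+C_1\sigma)\ell$ and

$$\mathcal A=\{\mathcal N<2\nu\}\cap\{T_m\le\min(2m+\kappa\ell',\ \tfrac32m+4\ell')\text{ for all }m\ge0\}.$$

Our estimator equals $\mu^*$ on $\mathcal A$ and $\tilde\mu$ otherwise.

On $A_{\gamma_0}$ we have $d_i\le|\xi_i|$. Hence $e^{\beta(T_m-2m)}$ and $e^{(T_m-3m/2)/4}$ are supermartingales, given the coordinates in $S$. Further, $\beta>1/4$ and

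$$\mathrm E\{e^{\beta T_0};\mathcal N<2\nu\}\le\eta^{-2\nu}(1+\eta\,\mathrm Ee^{\beta\xi^2})^{|S|}\le e^{C\sigma\ell}.$$

For large $C_1$, the maximal inequality therefore yields

$$P(\mathcal A^c,\ \mathcal N<2\nu)\le2e^{-(1+\sigma)\ell}. \tag{A.10}$$

*Step 4: the risk on $A_{\gamma_0}$.* Suppose first that $\mathrm E\mathcal N\le3\nu/2$. The rules $\mu^*$ and $\tilde\mu$ agree where $a_i>e^\ell$. On the other coordinates, the loss of $\tilde\mu$ has $L_p$-norm $O(\ell)$ for every fixed $p$. By Hölder's inequality with large $p$, switching on the event in (A.10) costs $o(e^{-\ell})$.

Since $\mathcal N$ is a sum of independent indicators, $P(\mathcal N\ge2\nu)\le e^{-c\nu}$. Stopping the count when it reaches $\nu$ also gives $P(\mathcal N\ge2\nu)\le P(\mathcal N\ge\nu)^2$. Switching on this event thus costs at most

$$O(\ell)P(\mathcal N\ge2\nu)^{3/4}=o(1)P(\mathcal N\ge\nu).$$

By (A.8), the risk is at most $F_n(\gamma_0)+e^{-\ell}$.

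Suppose next that $\mathrm E\mathcal N>3\nu/2$, so that $P(\mathcal N\ge\nu)\ge1/2$. The variables $Z(\mu)$ and $Z(\mu^+)$ have variances $O(\ell)$. Their means are at most $O(1)$ and $O(1)-c\nu$, respectively, by (A.7). Convexity of the loss gives $Z(\mu^*)\le-c\nu1\{\mathcal N\ge\nu\}+\zeta$.

Since $|x_i|\le a_i$, we have $\mathrm E\omega_i'(y_i)\ge cP(0<d_i\le1)\ge cP(d_i>0)$. So (A.9) gives $Z(\tilde\mu)\le-c\nu\ell^{-1/4}+\zeta$. The risk is therefore at most

$$F_n(\gamma_0)-c\eta\ell^{3/4}+O(\ell^{1/2})<F_n(\gamma_0).$$

The two cases show that $D_n(\gamma_0)\le e^{-\ell}$.

*Step 5: the risk on $A_\gamma$.* In view of (A.9), it remains to bound $Z(\mu^*)\le\max\{Z(\mu),Z(\mu^+)\}$ on $\mathcal A$. Let $S_x=\{i\in S:|x_i|>a_i\}$. For either rule, the indices with $a_i>e^\ell$ contribute zero and those beyond $i_0+k$ contribute $O(1)$. The others fall into three groups.

(i) On $S\setminus S_x$ the terms are independent, with bounded variances and means at most $CK/a_i$. They contribute at most $\zeta$.

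(ii) On $S_x$, and on the $O(\ln\ell)$ indices with $1/\ell<a_i<\ell$, (A.4) bounds each term by $(1+\sigma)d_i^2+C\sigma^{-1}(1+\xi_i^2)$.

(iii) On the remaining $k-O(\ln\ell)$ indices, $|\mu_i|\le a_i\le1/\ell$, and

$$(\mu_i-x_i)^2-\xi_i^2\le(1+\ell^{-1})d_i^2-2+2(1-\xi_iy_i)+Ca_i(1+|\xi_i|).$$

The sum of $2(1-\xi_iy_i)-\sigma y_i^2/4$ over this group has mean $-\sigma V/4$ and variance at most $CV$, where $V=\sum(1+x_i^2)$. Its positive part therefore has mean at most $C/\sigma$. Also $y_i^2\le2d_i^2+2a_i^2$.

Adding the three groups, we find

$$Z(\mu^*)\le(1+\sigma)T_k-2k+C\sigma^{-1}\sum_{i\in S_x}(1+\xi_i^2)+\zeta .$$

Write $1+\sigma=(1-3\sigma)+4\sigma$ and use the two bounds in the definition of $\mathcal A$ with these weights. On $\mathcal A$ this gives $(1+\sigma)T_k-2k\le(\kappa+16\sigma)\ell'$.

If $|S_x|\le8\nu$, the term containing $S_x$ has mean at most $C\sigma\ell$. Otherwise $P(\mathcal A)\le e^{-c\nu}$, because $P(d_i>0)\ge1/2$ on $S_x$, and this term contributes $o(1)$ on $\mathcal A$. Hence $D_n(\gamma)\le(\kappa+C\sigma)\ell$ uniformly on $[\gamma_1,\gamma_0]$. Letting $\eta\to0$ completes the proof of (3.3). □

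**Proof of Theorem 4.1.** Put $W_m=\ln(2\lambda_m)/(2\gamma^{(m)})$. The $m$th rule keeps the frequencies below $m-W_m$ and discards those above $m+W_m$. For large $n$ we have $W_m\le m$ for all $m\le n$. Its half-widths are at least 2 up to frequency $m(1-2\ln2/\ln n)$.

To prove (4.1), put

$$\lambda=2+1/\gamma,\qquad u=\gamma^{-1}\ln(Mn^{1/2}),\qquad k=\lceil u\rceil+1 .$$

Then $\gamma^{(k)}\to\gamma$ and $e^{2\gamma W_k}\to2\lambda$, locally uniformly in $(\gamma,M)$. For large $n$ and $|j(i)-k|\le W_k$, the half-width used by $\mu^k$ lies between $a_i(\gamma)$ and $e^{3\gamma}a_i(\gamma)$. By telescoping, these coordinates add at most 6 to $F_n(\gamma)$. The two frequencies immediately below this window add at most 4. By (A.2), all the others add at most $C\lambda e^{-2\gamma W_k}\le C$. So $\mu^k$ has risk at most $F_n(\gamma)+C$ on $A_\gamma$.

For $m\le2k$ we have $W_m\le C\lambda^2$, so

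$$N_m\le2|m-k|+C\lambda^2,\qquad N_m^*\ge(2|m-k|-C\lambda^2)_+ .$$

For $m>2k$ we have $N_m\le5m$ and $N_m^*\ge m/2$. Take $r=\lceil C\ln\lambda\rceil$ with $e^{-r}\le\min(\lambda^{-2},c_1/20)$. Then, for all $m$,

$$e^{-r}N_m-c_1N_m^*\le C-c(|m-k|-C\lambda^2)_+ .$$

Lemma A.4 and Jensen's inequality give

$$\mathrm E\max_mU_m\le\tau^{-1}\ln\sum_m\mathrm Ee^{\tau U_m}\le\tau^{-1}\ln[C(\lambda^2+\tau^{-1})]\le C\ln^3\lambda,$$

which proves (4.1).

To prove (4.2), let the constants depend on $\alpha,L$ and take $k=\lceil n^{1/(2\alpha+1)}\rceil$. For large $n$ we have $W_k\le k\ln k/\ln n$, so $k-W_k\ge ck$. By (A.4), any $\delta_a$ has risk at most $C(1+x_i^2)$ at $x_i$. Jackson's theorem gives $\sum_{j(i)\ge ck}x_i^2\le Cnk^{-2\alpha}$. Hence $\mu^k$ has risk at most $Ck$.

Finally, $N_m\le5\max(k,m)$ for all $m$, and $N_m^*\ge m/2$ for $m\ge4k$. With a fixed large $r$, Lemma A.4 gives $\mathrm E\max_mU_m\le Ck$. Dividing by $n$ proves (4.2). □
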